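# The Number of Comparisons Needed to Find an Optimal Policy under Consistent Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Colaço Carr, Panangaden and Precup showed that a finite-horizon decision problem has an optimal policy whenever its preferences form a total consistent preorder, and that a Bellman-type recursion finds one. We determine how much of this survives at infinite horizon. In a known discounted environment with $n$ states and $k$ actions, a deterministic stationary optimal policy still exists. Finding one, however, can take $k^{\lceil n/2\rceil}/8$ pairwise comparisons. This holds for every discount factor, even for randomized algorithms that may compare arbitrary distributions. A bound of the same order holds for certifying optimality, so no small system of optimality relations can replace the recursion. The exponent is exact: we match the lower bound up to polylogarithmic factors in $k$ for each fixed $n\ge 11$, and up to a factor $2^n\,\mathrm{poly}(n,k)$ in general. For scalar or lexicographic rewards, polynomially many comparisons suffice.

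## 1 Introduction

An agent that learns from preferential feedback need not be pursuing a reward. Colaço Carr et al. (2023) made this precise with the Direct Preference Process. They require only that preferences be total, transitive and *consistent*, meaning that a weak preference survives when both sides are mixed with a common distribution. They propose this assumption as a basis for a theory of learning from preferences.

Their main results (Theorems 15 and 32 of that paper) give two guarantees: an optimal policy exists, and any policy satisfying a one-step recursive relation is optimal. The second guarantee makes planning cheap. Suppose the environment is Markov, with $n$ states, $k$ actions and horizon $T$, and preferences depend on discounted state-action frequencies. Then backward induction uses $n(k-1)T$ comparisons.

For rewards, both guarantees extend to $T=\infty$. We show that for consistent preferences only the first does, and we measure the cost of losing the second.

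**Our Contributions**

- We show that consistent preferences over discounted frequencies have deterministic stationary optimal policies (Section 4).
- We prove that finding or certifying an optimal policy can require $\Omega(k^{\lceil n/2\rceil})$ comparisons. The bound for finding one holds already for a scalar reward whose ties are broken by avoiding unacceptable risk. If only actual policies may be compared, enumeration is optimal up to a constant factor (Section 5).
- We give algorithms that attain the exponent $\lceil n/2\rceil$ in every environment, for every total consistent preorder (Section 6).

## 2 Related Work

**Planning without scalar reward.** Ordinal dynamic programming goes back to Mitten (1974). Sobel (1975) treated infinite horizons under an additional axiom that passes preferences to limits. Strengthening consistency to an equivalence gives lexicographic rewards (Hausner, 1954), which retain much of the usual theory of Markov decision processes (Shakerinava et al., 2025). Colaço Carr et al. (2026) proved that unichain infinite-horizon problems with bilinear, possibly intransitive, preferences can be solved in polynomial time. Our results show that consistent preferences behave differently from these other generalizations of reward. We know of no earlier exponential lower bound for planning under consistency, and no earlier general algorithm that improves on enumeration.

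**Optimization from comparisons.** Linear objectives can be optimized with few queries in great generality (Kane et al., 2018; Cohen-Addad et al., 2025). We use one such result as a subroutine. It does not solve our problem directly, because a strict consistent preference can turn into indifference as the support grows. Sokolova and Woracek (2015) analyze the analogous dependence on supports for equivalence relations.

**Convex geometry.** Our lower bound realizes the neighborliness of the moment curve (Gale, 1963) inside a Markov environment. Our upper bound uses the fact that one side of a minimal linear dependence is small. The same fact underlies the result of Dey (1993) that a triangulation is determined by its faces of about half the dimension.

## 3 Background

Let $\mathrm{Dist}(Z)$ be the set of distributions on a finite set $Z$. For $v\in\mathbb R^Z$, let $\mathrm{pos}(v)$, $\mathrm{neg}(v)$ and $\mathrm{supp}(v)$ be the sets where $v$ is positive, negative and nonzero.

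**Definition 1.** A **goal** is a total preorder $\preceq$ on $\mathrm{Dist}(Z)$ that is **consistent**: for all $A,B,C$ and $\alpha\in(0,1)$,
$$A\preceq B\implies \alpha A+(1-\alpha)C\preceq \alpha B+(1-\alpha)C.$$
A goal is **convex** if the reverse implication also holds.

We write $\prec$ and $\sim$ for strict preference and indifference. Replacing one term at a time shows that, for any probability weights $\alpha_i$,
$$A_i\preceq B_i\text{ for all }i\implies \sum_i\alpha_iA_i\preceq\sum_i\alpha_iB_i. \tag{1}$$
In particular, a best element of a finite set is maximal in the convex hull of that set.

### 3.1 Environments and Policies

**Definition 2.** An **environment** consists of a set $\mathcal X$ of $n$ states, a set $\mathcal A$ of $k$ actions, a set $Z\subseteq\mathcal X\times\mathcal A$ of available pairs with at least one pair at each state, transition probabilities $p:Z\to\mathrm{Dist}(\mathcal X)$, and a discount factor $\gamma\in(0,1)$.

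Throughout, $n,k\ge2$, $N=nk$ and $m=\lceil n/2\rceil$. Policies may be randomized and history-dependent. The *frequency* of a policy $\pi$ from state $x$ is the distribution on $Z$ given by
$$f^\pi_x(y,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(X_t=y,A_t=a\mid X_0=x).$$
Let $F_x$ be the set of frequencies from $x$ of deterministic stationary policies. The *graph* of such a policy is $G_\pi=\{(y,\pi(y)):y\in\mathcal X\}$. A *partial policy* is a subset of a graph.

The *flow matrix* $M\in\mathbb R^{\mathcal X\times Z}$ has entries $M_{y,(x,a)}=\mathbf 1[x=y]-\gamma p(y\mid x,a)$. Each column sums to $1-\gamma$, so the entries of every vector in $\ker M$ sum to zero.

**Theorem 3** (see Altman, 1999, Chapter 3). The set of frequencies from $x$ of all policies equals the polytope
$$P_x=\{D\in\mathbb R^Z: D\ge0,\ MD=(1-\gamma)\delta_x\},$$
and $P_x$ is the convex hull of $F_x$.

### 3.2 Circuits and Point Location

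A *circuit* is a nonzero vector of $\ker M$ whose support is minimal under inclusion. Its support has at most $n+1$ elements and determines it up to scaling. A vector $v$ *conforms* to $u$ if $\mathrm{pos}(v)\subseteq\mathrm{pos}(u)$ and $\mathrm{neg}(v)\subseteq\mathrm{neg}(u)$.

**Theorem 4** (Rockafellar, 1969). Every $u\in\ker M$ is a sum of circuits that conform to $u$.

We also use the following weakened form of Theorem 1.1 of Kane et al. (2018).

**Theorem 5.** For every finite nonempty $H\subset\mathbb R^d$ there is a ternary decision tree of depth $O(d^5\log(2|H|))$ with the following property. On any input $\theta\in\mathbb R^d$, it asks only for signs of inner products $\langle\theta,q\rangle$, and it outputs the sign of $\langle\theta,v\rangle$ for every $v\in H$.

## 4 The Planning Problem

**Definition 6.** A policy $\pi$ is **optimal** for a goal $\preceq$ if $f^{\pi'}_x\preceq f^\pi_x$ for every state $x$ and every policy $\pi'$.

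This is the setting of Theorem 32 of Colaço Carr et al. (2023), with states as features, weights $\gamma^t$ and $T=\infty$. They ask for optimality after every history. For a stationary policy this follows from Definition 6 by consistency, since the past contributes the same term to both sides. For other policies our definition is weaker, which only strengthens our lower bounds.

**Theorem 7.** In every environment, every goal has a deterministic stationary optimal policy.

The proof fixes one state at a time, in the spirit of arguments for positional strategies such as that of Gimbert (2007).

**Lemma 8.** Let $\pi^\star$ be a deterministic stationary policy such that $f_x^{\pi^\star}$ is maximal in $P_x$. For every state $y$ and policy $\pi$, there is a policy $\pi'$ that always plays $\pi^\star(x)$ at $x$ and satisfies $f_y^\pi\preceq f_y^{\pi'}$.

**Proof.** By Theorem 3 and (1), we may assume that $\pi$ is deterministic and stationary. Start at $y$, let $\tau\le\infty$ be the time of the first visit to $x$, and put $c=\mathbb E[\gamma^\tau]$. Let $\pi'$ follow $\pi$ before time $\tau$ and $\pi^\star$ from then on. Then
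$$f^\pi_y=\mu+cf^\pi_x,\qquad f_y^{\pi'}=\mu+cf_x^{\pi^\star}$$
for the same nonnegative vector $\mu$ of mass $1-c$. Consistency gives the claim. ∎

**Proof (of Theorem 7).** Pick a state $x$ and a best member $f_x^{\pi^\star}$ of $F_x$. Make every action at $x$ other than $\pi^\star(x)$ unavailable. Repeat with the next state in the resulting environment. After $n$ steps a single policy remains, and it is optimal by Lemma 8 and transitivity. ∎

This proof reduces planning to $n$ instances of the problem of finding a best member of $F_x$. Solving them by enumeration takes fewer than $k^n+k^{n-1}+\dots+k\le 2k^n$ comparisons.

**Definition 9.** Fix an environment.

i. A **planner** is a finite decision tree. Each internal node holds a pair $A,B\in\mathrm{Dist}(Z)$ and branches on whether $A\prec B$, $A\sim B$ or $A\succ B$. Each leaf holds a policy. The **cost** of the planner is its depth. A **randomized planner** of cost $q$ is a distribution over planners of cost at most $q$.

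ii. A **certificate** for a policy $\pi$ under a goal $\preceq$ is a list of pairs of distributions such that $\pi$ is optimal for every goal that agrees with $\preceq$ on those pairs.

Thus a planner knows the environment, has unlimited computation and receives exact answers. It may also ask about distributions that no policy produces.

## 5 Lower Bounds for Planning

***Q1:*** *Can an optimal policy always be found, or at least certified, with polynomially many comparisons?*

The answer is no. The goals that show this combine the unacceptable-risk and tie-breaking examples of Colaço Carr et al. (2023, Examples 12 and 18).

**Example 10** (Breaking ties by risk). Let $U:\mathbb R^Z\to\mathbb R^j$ be linear, and let $G\subseteq Z$ be a set of safe pairs. Define $\preceq_{U,G}$ by comparing the vectors
$$\big(UA,\ \mathbf 1[\mathrm{supp}(A)\subseteq G]\big)$$
lexicographically. When $j=1$, the agent maximizes expected reward and breaks ties in favour of being surely safe.

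This total preorder is consistent. Mixing with $C$ multiplies $UB-UA$ by $\alpha$, and it multiplies both indicators by the indicator of $C$.

**Theorem 11.** For all $n,k\ge2$ and $\gamma\in(0,1)$, there is an environment, with all transition probabilities at least $1/(2n)$, in which the following hold.

i. Suppose a randomized planner returns an optimal policy with probability at least $1/2$ for every goal $\preceq_{U,G}$ with scalar $U$. Then its cost is at least $k^{\lceil n/2\rceil}/8$.

ii. If such a planner compares only frequencies of policies, its cost is at least $k^n/8$.

iii. There is a goal under which every certificate, for any policy, has at least $(k^{\lceil n/2\rceil}-1)/2$ pairs.

We will hide the safe set behind a reward on which all policies tie. The next lemma ensures that a planner can produce an informative tie only by using large supports.

**Lemma 12.** There is an environment with $Z=\mathcal X\times\mathcal A$ and all transition probabilities at least $1/(2n)$ in which $|\mathrm{pos}(v)|\ge m$ for every nonzero $v\in\ker M$.

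**Proof.** Let $\mathcal X=\{1,\dots,n\}$, $\mathcal A=\{1,\dots,k\}$ and $\varepsilon=\gamma/(2kn^n)$. The numbers $s_{(x,a)}=x+a\varepsilon$ are distinct and lie in $[1,n+1]$. Let
$$\ell_y(s)=\prod_{j\in\mathcal X\setminus\{y\}}\frac{s-j}{y-j}$$
be the Lagrange polynomials, and define
$$p(y\mid x,a)=\frac1n+\frac{\mathbf 1[x=y]-\ell_y(s_{(x,a)})}{\gamma}.$$
These numbers sum to one over $y$, because $\sum_y\ell_y=1$. We have $\ell_y(x)=\mathbf 1[x=y]$, and $|\ell_y'|\le n^{n-1}$ on $[1,n+1]$. Hence $p(y\mid x,a)$ differs from $1/n$ by at most $n^{n-1}k\varepsilon/\gamma=1/(2n)$.

The flow matrix has entries $M_{y,z}=\ell_y(s_z)-\gamma/n$. Let $v\in\ker M$ be nonzero. Its entries sum to zero, so $\sum_zv(z)\ell_y(s_z)=0$ for all $y$. Therefore $\sum_zv(z)g(s_z)=0$ for every polynomial $g$ of degree at most $n-1$.

Suppose that $|\mathrm{pos}(v)|\le m-1$. Then $g(s)=\prod_{z\in\mathrm{pos}(v)}(s-s_z)^2$ has degree at most $2m-2\le n-1$. It vanishes at $s_z$ for $z\in\mathrm{pos}(v)$, and is positive at $s_z$ for $z$ in the nonempty set $\mathrm{neg}(v)$. So $\sum_zv(z)g(s_z)<0$, a contradiction. ∎

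**Proof (of Theorem 11).** Use the environment of Lemma 12. Below, $\pi$ ranges over its $k^n$ deterministic stationary policies. The map $U$ will be either $M$ or $w^\top M$ for some $w\in\mathbb R^{\mathcal X}$. The latter is a potential-based shaping reward (Ng et al., 1999). We use two facts.

**(F1)** *Any policy is optimal for at most one of the goals $\preceq_{U,G_\pi}$.*

Indeed, $U$ is constant on each $P_x$, and $f^\pi_x$ is supported in $G_\pi$. So the frequencies of an optimal policy must be supported in $G_\pi$. All transition probabilities are positive, so the support of any frequency contains a pair at every state. It therefore lies in at most one graph.

**(F2)** *Suppose that $MA=MB$ or $UA\ne UB$. Then $\preceq_{U,G_\pi}$ and $\preceq_{U,\emptyset}$ disagree on $(A,B)$ for at most $2k^{n-m}$ policies $\pi$.*

If $UA\neq UB$ or $A=B$, they never disagree. Otherwise Lemma 12, applied to $A-B$ and $B-A$, shows that both supports have at least $m$ elements. Disagreement requires one of the supports to lie in $G_\pi$. A set of at least $m$ pairs lies in at most $k^{n-m}$ graphs.

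*Proof of (i).* Draw $w$ uniformly from $[0,1]^{\mathcal X}$, draw $\pi$ uniformly and independently, and use the goal $\preceq_{U,G_\pi}$ with $U=w^\top M$. Fix a deterministic planner of cost at most $q$. Its tree contains finitely many pairs, so for almost every $w$ all of them satisfy the hypothesis of (F2).

Fix such a $w$, and follow the path that the planner takes under $\preceq_{U,\emptyset}$. By (F2), it takes the same path under $\preceq_{U,G_\pi}$ for all but $2qk^{n-m}$ choices of $\pi$. By (F1), the policy at the end of this path is optimal for at most one $\pi$. The probability of success is therefore at most $2qk^{-m}+k^{-n}$.

By averaging, the same bound holds for randomized planners. Since $k^{-n}\le1/4$, success with probability $1/2$ requires $q\ge k^m/8$.

*Proof of (ii).* Each queried support now lies in at most one graph, so the same argument applies with $n$ in place of $m$.

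*Proof of (iii).* Take the goal $\preceq_{M,\emptyset}$. With $U=M$, every pair satisfies the hypothesis of (F2). By (F1), a certificate with $q$ pairs must distinguish this goal from all but one of the goals $\preceq_{M,G_\pi}$. Hence $2qk^{n-m}\ge k^n-1$, which gives $q\ge(k^m-1)/2$. ∎

The recursive optimality relation fails completely in this environment.

**Example 13.** For a deterministic stationary policy $\pi$, the infinite-horizon form of the relation is
$$f_x^\pi\ \succeq\ (1-\gamma)\delta_{(x,a)}+\gamma\sum_yp(y\mid x,a)f_y^\pi\qquad\text{for all }(x,a).$$
Take the goal $\preceq_{M,G_{\pi^\star}}$. Both sides lie in $P_x$, so only safety matters. If $\pi=\pi^\star$, the left side is safe. If $\pi\ne\pi^\star$, both supports contain $G_\pi$, so both sides are unsafe. Thus all $k^n$ policies satisfy the relation, although only $\pi^\star$ is optimal.

Theorem 11(iii) shows that no other polynomial-size family of relations repairs this, even one chosen with knowledge of the goal. Revealing the goal to the planner does not make planning efficient either.

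**Corollary 14.** Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds a deterministic stationary optimal policy with probability at least $1/2$, given a rational environment and a polynomial-time program that evaluates the goal on rational distributions.

The proof is in Appendix A.1.

## 6 Matching Upper Bounds

Theorem 11 leaves room between $k^{n/2}$ and the cost $k^n$ of enumeration.

***Q2:*** *Does comparing hypothetical distributions save a square root, in every environment and for every goal?*

**Theorem 15.** The following hold in every environment.

i. A deterministic planner of cost $O(N^8\,2^n\,k^{\lceil n/2\rceil})$ returns an optimal policy for every goal.

ii. A randomized planner of cost $O_n\big((k^{\lceil n/2\rceil}+k^6)(\log k)^{n+2}\big)$ returns an optimal policy with probability at least $1/2$ for every goal. The implied constant depends only on $n$.

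iii. A deterministic planner of cost $O(N^8)$ returns an optimal policy for every convex goal.

For each fixed $n\ge11$, part (ii) matches Theorem 11(i) up to a polylogarithmic factor. Part (iii) shows that the exponential cost comes entirely from weakening convexity to consistency.

The proof has two ingredients. Section 6.1 shows that, near any one support, a goal can be learned on exponentially many directions with polynomially many comparisons. Section 6.2 shows that it is enough to do this for supports of size at most $m$, and for one further support.

### 6.1 Local Signs

Call $v\in\mathbb R^Z$ a *direction* if its entries sum to zero.

**Lemma 16.** Let $v$ be a direction and $t,t'>0$. Suppose that $A$, $A+tv$, $B$ and $B+t'v$ are distributions, and that the supports of the last two contain $\mathrm{supp}(A)$. If $A\preceq A+tv$, then $B\preceq B+t'v$. The same holds with $\succeq$ in both places.

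**Proof.** On the segment from $B$ to $B+t'v$, all coordinates in $\mathrm{supp}(A)$ are at least some $\eta\in(0,1)$. Choose a positive integer $J$ with $\alpha=t'/(Jt)<\eta$, and put $D_j=B+(jt'/J)v$. For $0\le j<J$ we have $D_j\ge\alpha A$, so there is a distribution $C_j$ with
$$D_j=\alpha A+(1-\alpha)C_j,\qquad D_{j+1}=\alpha(A+tv)+(1-\alpha)C_j.$$
Apply consistency to each step and then use transitivity. ∎

**Definition 17.** Let $S\subseteq Z$ be nonempty, and let $v$ be a direction with $\mathrm{neg}(v)\subseteq S$. Choose $A$ with support $S$, and choose $t>0$ such that $A+tv$ is a distribution whose support contains $S$. The **local sign** $\sigma_S(v)$ is $1$, $0$ or $-1$ according as $A\prec A+tv$, $A\sim A+tv$ or $A\succ A+tv$.

By Lemma 16, the local sign does not depend on the choice of $A$ and $t$. It is unchanged by positive scaling of $v$, and one comparison evaluates it.

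**Lemma 18.** Let $v$ and $w$ be directions with $\mathrm{neg}(v),\mathrm{neg}(w)\subseteq S$.

i. Let $t\ge0$, and let $B$ and $B+tv$ be distributions whose supports contain $S$. If $\sigma_S(v)\ge0$ then $B\preceq B+tv$. If $\sigma_S(v)\le0$ then $B\succeq B+tv$.

ii. If $S\subseteq R$, then $\sigma_R(v)\in\{0,\sigma_S(v)\}$.

iii. If $\sigma_S(v),\sigma_S(w)\ge0$ then $\sigma_S(v+w)\ge0$, and likewise for $\le0$. If $\mathrm{supp}(v)\subseteq S$, then $\sigma_S(-v)=-\sigma_S(v)$.

iv. If $\sigma_{S\cup\mathrm{supp}(v)}(w)=0$, then $\sigma_S(v+w)=\sigma_S(v)$.

v. If $v\ne0$, then $\sigma_{\mathrm{neg}(v)}(v)\ge0$ or $\sigma_{\mathrm{pos}(v)}(-v)\ge0$.

**Proof.** Part (i) restates Lemma 16, and (ii) follows from (i).

For (iii) and (iv), take $A$ with support $S$ and a small $t>0$. The support of $A+tv$ is $S\cup\mathrm{supp}(v)$, and the support of $A+t(v+w)$ contains this set. Applying (i) to the two steps from $A$ to $A+tv$ to $A+t(v+w)$ gives the first claim of (iii). For the second claim, use $A+tv$ as the base point in Definition 17. Under the hypothesis of (iv), part (i) gives $A+tv\sim A+t(v+w)$, which proves (iv).

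For (v), write $v$ as a positive multiple of $B-A$, where $A$ and $B$ are distributions with supports $\mathrm{neg}(v)$ and $\mathrm{pos}(v)$. If $A\preceq B$, then $A\preceq(A+B)/2$, so the first inequality holds. If $B\preceq A$, the second holds by symmetry. ∎

**Lemma 19.** Let $S\subseteq Z$ be nonempty, and let $H$ be a finite nonempty set of directions with $\mathrm{neg}(v)\subseteq S$ for all $v\in H$. Then all the signs $\sigma_S(v)$, $v\in H$, can be found with $O(N^6\log(2|H|))$ comparisons.

**Proof.** We first show how to find $\sigma_R$ on a finite subset of $V_R$, the space of directions supported in $R$. By Lemma 18(iii), the set $K=\{v\in V_R:\sigma_R(v)\ge0\}$ is a convex cone and $\sigma_R$ is odd on $V_R$. Given a finite set $E\subset V_R$, let $C\subseteq K$ be the cone generated by $K\cap(E\cup-E)$. Since $C$ is polyhedral, some linear functional $\theta$ vanishes on $C\cap-C$ and is positive on the rest of $C$.

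If $v\in E\cup-E$ has $\sigma_R(v)=0$, then $v\in C\cap-C$. If it has $\sigma_R(v)=1$, then $v\in C$ and $-v\notin C$. So the sign of $\theta$ agrees with $\sigma_R$ on $E$.

We can therefore run the tree of Theorem 5 in $V_R$ and answer its queries with $\sigma_R$. To see that its output is correct, let $E$ contain the vectors of interest and all the queries in the tree.

We now find $\sigma_S$ in rounds, removing vectors from $H$ as their signs become known. At the start of a round, put
$$R=S\cup\bigcup_{v\in H}\mathrm{supp}(v).$$
Each round will empty $H$ or shrink $R$.

Find $\sigma_R(v)$ for all $v\in H$. Any nonzero value equals $\sigma_S(v)$ by Lemma 18(ii), so remove those vectors. If $H$ is now empty or $R$ has shrunk, the round ends.

Otherwise $\sigma_R$ vanishes on $H$. Let $w=\sum_{v\in H}v$. Then $\sigma_R(w)=0$ by Lemma 18(iii). All members of $H$ are nonnegative outside $S$, so $S\cup\mathrm{supp}(w)=R$. Lemma 18(iv), with the roles of $v$ and $w$ exchanged, gives
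$$\sigma_{S'}(v+w)=\sigma_{S'}(w)\qquad\text{for all }v\in H\text{ and }S\subseteq S'\subseteq R. \tag{2}$$
Query $\sigma_S(w)$. There are two cases.

*Case $\sigma_S(w)=0$.* For each $v\in H$, Lemma 18(ii) gives $\sigma_{S\cup\mathrm{supp}(v)}(w)=0$. By Lemma 18(iv) and (2), $\sigma_S(v)=\sigma_S(v+w)=0$. All signs are now known.

*Case $\sigma_S(w)\ne0$.* Start with $S'=S$ and go once through the elements $z\in R\setminus S$, adding $z$ to $S'$ whenever $\sigma_{S'\cup\{z\}}(w)\ne0$. By Lemma 18(ii), the final set satisfies $\sigma_{S'}(w)=\sigma_S(w)$, and $\sigma_{S''}(w)=0$ whenever $S'\subsetneq S''\subseteq R$. Also $S'\ne R$, because $\sigma_R(w)=0$.

If $v\in H$ is not supported in $S'$, then $\sigma_{S'\cup\mathrm{supp}(v)}(w)=0$. Lemma 18(iv) and (2) give
$$\sigma_{S'}(v)=\sigma_{S'}(v+w)=\sigma_{S'}(w)\ne0.$$
By Lemma 18(ii), this value is $\sigma_S(v)$. Removing all such vectors shrinks $R$ to a subset of $S'$.

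There are at most $N$ rounds, and each takes $O(N^5\log(2|H|))$ comparisons. ∎

### 6.2 Closed Sets of Pairs

Fix a start state $x$, and write $P=P_x$ and $F=F_x$. Let $G^\star$ be the union of the supports of the maximal elements of $P$.

**Lemma 20.**

i. Some point of $P$ has support $G^\star$, and every such point is maximal.

ii. If $v\in\ker M$, $\mathrm{neg}(v)\subseteq S\subseteq G^\star$ and $\sigma_S(v)\ge0$, then $\mathrm{supp}(v)\subseteq G^\star$.

**Proof.** By (1), an average of maximal points is maximal. So some maximal point $D^\star$ has support $G^\star$. Let $E\in P$ have the same support, and put $u=E-D^\star$. For small $t>0$ we have $D^\star-tu\in P$, so $\sigma_{G^\star}(-u)\le0$. Lemma 18(iii) and (i) give $D^\star\preceq E$. This proves (i).

For (ii), the point $D^\star+tv$ lies in $P$ for small $t>0$, and it is maximal by Lemma 18(i). Its support contains $\mathrm{supp}(v)$. ∎

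A member of $F$ supported in $G^\star$ need not be maximal, but finding one is enough.

**Lemma 21.** There is a procedure that takes $B_0\in F$, makes $O(N^6n\log k)$ comparisons and returns a member of $F$. If $\mathrm{supp}(B_0)\subseteq G^\star$, the returned member is maximal.

**Proof.** Let $S=\mathrm{supp}(B_0)$. Use Lemma 19 to find
$$F^+=\{B\in F:\sigma_S(B-B_0)\ge0\},$$
which contains $B_0$. Let $D$ be the average of $F^+$. By Carathéodory's theorem, $D$ is a convex combination of at most $N$ members of $F$. Return the best of these. By (1), it suffices to show that $D$ is maximal when $S\subseteq G^\star$.

Let $F^\star$ be the set of members of $F$ supported in $G^\star$. By Lemma 20(ii), $F^+\subseteq F^\star$. By Theorem 3 and Lemma 20(i), the average $E$ of $F^\star$ has support $G^\star$ and is maximal.

Let $w$ and $w'$ be the sums of $B-B_0$ over $F^+$ and over $F^\star\setminus F^+$, respectively. By Lemma 18(iii), $\sigma_S(w)\ge0\ge\sigma_S(w')$. Hence
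$$E=B_0+\frac{w+w'}{|F^\star|}\ \preceq\ B_0+\frac{w}{|F^\star|}\ \preceq\ B_0+\frac{w}{|F^+|}=D.$$
Both steps use Lemma 18(i). It applies because all three points are convex combinations of members of $F$ with positive weight on $B_0$. ∎

To find such a $B_0$, we turn circuits into implications.

**Definition 22.** Let $\mathcal C$ be the set of circuits $v$ of unit norm such that $\mathrm{neg}(v)$ and $\mathrm{pos}(v)$ are partial policies and $|\mathrm{neg}(v)|\le m$. A set $G\subseteq Z$ is **closed** if the following hold for every $v\in\mathcal C$:

- If $\sigma_{\mathrm{neg}(v)}(v)\ge0$ and $\mathrm{neg}(v)\subseteq G$, then $\mathrm{pos}(v)\subseteq G$.
- If $\sigma_{\mathrm{neg}(v)}(v)=-1$ and $\mathrm{pos}(v)\subseteq G$, then $\mathrm{neg}(v)\subseteq G$.

The set $G$ is **feasible** if it contains the support of a point of $P$, or equivalently of a member of $F$.

**Lemma 23.** There is a least closed feasible set, and it is contained in $G^\star$.

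**Proof.** The set $G^\star$ is feasible. It satisfies the first rule by Lemma 20(ii). It satisfies the second by Lemma 18(v) together with Lemma 20(ii) applied to $-v$. Intersections of closed sets are closed. It therefore suffices to show that the intersection of two closed feasible sets $G_1$ and $G_2$ is feasible.

Choose $B_1,B_2\in F$ supported in $G_1$ and $G_2$, respectively. By Theorem 4, write $B_2-B_1=\sum_jv_j$ as a sum of conforming circuits. Then
$$\mathrm{neg}(v_j)\subseteq\mathrm{supp}(B_1)\subseteq G_1,\qquad \mathrm{pos}(v_j)\subseteq\mathrm{supp}(B_2)\subseteq G_2.$$
Both sides of $v_j$ are partial policies, and one of them has at most $\lfloor(n+1)/2\rfloor=m$ elements. So a multiple of $v_j$ lies in $\mathcal C$. Whichever rule applies to it, $v_j$ is supported entirely in $G_1$ or entirely in $G_2$.

Let $u_1$ be the sum of the $v_j$ supported in $G_1$, and let $u_2$ be the sum of the others. Put
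$$D=B_1+u_1=B_2-u_2.$$
Because the circuits conform, each coordinate of $D$ lies between the corresponding coordinates of $B_1$ and $B_2$. Also $MD=MB_1$, so $D\in P$. The two expressions for $D$ show that it is supported in $G_1\cap G_2$. ∎

**Proof (of Theorem 15).** By the proof of Theorem 7, it suffices to find a best member of $F$ in each of $n$ successive environments.

*Proof of (i).* There are at most $2^nk^m$ nonempty partial policies $S$ with $|S|\le m$. For each, apply Lemma 19 to the circuits $v\in\mathcal C$ with $\mathrm{neg}(v)=S$. Since $|\mathcal C|\le2^{N+1}$, each application takes $O(N^7)$ comparisons.

The answers determine which sets are closed, so the least closed feasible set can be computed without further comparisons. Choose $B_0\in F$ supported in it. By Lemmas 23 and 21, another $O(N^7)$ comparisons give a maximal member of $F$.

*Proof of (ii).* Random sampling avoids all but a few applications of Lemma 19. The details are in Appendix A.2.

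*Proof of (iii).* For a convex goal, mixing with the uniform distribution shows that $A\preceq B$ if and only if $\sigma_Z(B-A)\ge0$. Lemma 19, applied with $S=Z$ to the at most $k^{2n}$ differences of members of $F$, sorts $F$ with $O(N^7)$ comparisons. ∎

## 7 Conclusion

At finite horizon, consistency guarantees both that an optimal policy exists and that it is easy to find. At infinite horizon it guarantees only existence. The worst-case cost of planning is $\Theta(k^n)$ when actual policies are compared. When arbitrary distributions may be compared, it is $k^{\lceil n/2\rceil}$ up to polylogarithmic factors for each fixed $n\ge11$. An efficient theory of long-horizon learning from preferences must therefore assume more than consistency. In terms of comparisons, convexity is enough.

Some questions remain. For fixed $k$ and growing $n$, our bounds differ by an exponential factor; with two actions they place the cost between $2^{n/2}/8$ and $2^{n+1}$. Our upper bounds count comparisons and do not bound running time. Finally, the hard goals are matched to the environment and rely on exact ties, so it would be interesting to know the cost of planning for a fixed goal in a randomly perturbed environment.

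## A Missing Proofs

### A.1 Proof of Corollary 14

Valiant and Vazirani (1986) showed that $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of any Boolean formula that has exactly one.

Given a formula with $m$ variables, let $n=2m$ and $\gamma=1/2$, and let $k$ be a prime with $n<k\le2n$. The environment of Lemma 12 has polynomial description length. Identify the actions with residues modulo $k$. Encode an assignment $b\in\{0,1\}^m$ by the Reed–Solomon codeword
$$\pi_b(x)=\sum_{i=1}^m b_ix^{i-1}\bmod k.$$
If $b$ is the unique satisfying assignment, consider the goal $\preceq_{M,G_{\pi_b}}$.

This goal can be evaluated in polynomial time without knowing $b$. Safety matters only when $A\ne B$ and $MA=MB$. In that case each support has at least $m$ pairs, by Lemma 12. A support with two pairs at one state is unsafe. For any other support, interpolate a polynomial of degree less than $m$ through $m$ of its pairs. The support is safe exactly when the coefficients form a satisfying assignment and the whole support lies on the graph of the polynomial.

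The only deterministic stationary optimal policy is $\pi_b$, and interpolating it recovers $b$. ∎

### A.2 Proof of Theorem 15(ii)

We use the notation of Section 6.2. One *trial* has three steps.

**Step 1: isolate one frequency.** This step adapts the isolation idea of Valiant and Vazirani (1986). Independently at each state, choose $j$ uniformly from $\{0,\dots,\lceil\log_2k\rceil\}$ and keep each available pair independently with probability $2^{-j}$. If no pair is kept at a state, keep an arbitrary one. Let $Z'$ be the set of kept pairs.

Call the trial *good* if $Z'\cap G^\star$ has exactly one pair at each state that occurs in $G^\star$. Suppose a state has $r\ge1$ pairs in $G^\star$. When $j=\lceil\log_2r\rceil$, exactly one of them is kept with probability at least $1/(2e)$. So a trial is good with probability $\Omega_n((\log k)^{-n})$.

By the flow equations, $G^\star$ contains a pair at the start state and at every possible successor of each of its pairs. Hence, in a good trial, exactly one member $B^\star$ of $F$ is supported in $Z'\cap G^\star$. By Theorem 3, it is also the only such point of $P$.

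It follows that every nonzero $v\in\ker M$ supported in $Z'$ satisfies
$$\mathrm{neg}(v)\subseteq\mathrm{supp}(B^\star)\implies\sigma_{\mathrm{neg}(v)}(v)=-1. \tag{3}$$
Otherwise Lemma 20(ii) would make $B^\star+tv$, for small $t>0$, a second point of $P$ supported in $Z'\cap G^\star$.

**Step 2: eliminate candidates.** The initial candidates are the members of $F$ supported in $Z'$. Whenever we learn $\sigma_{\mathrm{neg}(v)}(v)$ for a circuit $v$ supported in $Z'$, we apply one of two rules:

- If the sign is nonnegative, discard all candidates whose support contains $\mathrm{neg}(v)$.
- If the sign is negative, discard all candidates whose support contains $\mathrm{pos}(v)$.

In a good trial, (3) and Lemma 18(v) show that $B^\star$ is never discarded.

While $c\ge2$ candidates remain, we carry out the following round. Each pair of candidates can be ordered as $(B,B')$ so that some circuit $v$ conforming to $B'-B$ has $|\mathrm{neg}(v)|\le m$. Fix such an order and circuit for every pair.

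Some candidate $B$ comes first in at least $(c-1)/2$ pairs, and $\mathrm{supp}(B)$ has at most $2^n$ subsets. So there are $L\ge c/2^{n+2}$ of these pairs whose circuits $v_1,\dots,v_L$ have the same negative set $S\subseteq\mathrm{supp}(B)$. Each negative sign in this list discards the second member of its pair, and these second members are distinct.

Query $\sigma_S(v_i)$ at $\lceil6\log_2k\rceil$ independent uniformly random indices. If all the answers are negative, apply Lemma 19 to the whole list, at cost $O_n(k^6\log k)$. Then discard candidates according to all the signs learned.

We bound the cost of this step, whether or not the trial is good.

- If Lemma 19 is applied to a list in which at least half the signs are negative, at least $c/2^{n+3}$ candidates are discarded. There are at most $k^n$ candidates initially, so this happens $O_n(\log k)$ times.
- Every other round finds a nonnegative sign, after which no candidate's support contains $S$. So there are at most $2^nk^m$ other rounds.
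- If fewer than half the signs in the list are negative, Lemma 19 is applied with probability at most $k^{-6}$.

The expected cost of the step is therefore $O_n(k^m\log k+k^6\log^2k)$.

**Step 3: finish.** If a candidate survives, apply Lemma 21 to it, at cost $O_n(k^6\log k)$. Otherwise return any member of $F$. In a good trial the survivor is $B^\star$, so the result is maximal.

Run $O_n((\log k)^n)$ independent trials, enough that all of them fail to be good with probability at most $1/(4n)$, and keep the best result. Do this for each of the $n$ environments in the proof of Theorem 7. The final policy is optimal with probability at least $3/4$, and the expected number of comparisons is $O_n\big((k^m+k^6)(\log k)^{n+2}\big)$. By Markov's inequality, stopping at four times this bound loses at most a further $1/4$ in success probability. ∎
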